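\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}

\begin{document}

\title{Distributed Structured Matrix Multiplication\\ by Counting Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Malak's achievable sum rate for computing the inner product of two separately encoded vectors of even length, drawn from correlated memoryless sources over a finite field. Each encoder writes its transformed block as a polynomial and sends the value at one point of an extension field. The error analysis is a count of roots followed by the law of large numbers. It needs no coding theorem, random matrix, or typical set. Over fields of odd order, the same count gives Malak's rates for symmetric matrix products with even inner dimension and for general square products. The rates and the source transformations are known, and the contribution is the proof.
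\end{abstract}

\section{Introduction}

Every entry of a matrix product is an inner product. The cost of obtaining one from vectors stored in two places is therefore a basic quantity in distributed computing. When the vectors are correlated, this cost can be far below that of sending both.

Malak \cite{M24} exhibited such savings over finite fields. Each source applies a quadratic map to its own data, chosen so that the sum $\bZ$ of the two outputs determines the product. The receiver then obtains $\bZ$ at sum rate $2H(\bZ)$. The algebra takes one line. The work lies in compressing $\bZ$, which is a vector with dependent entries that neither encoder observes.

This paper does that work with one fact about polynomials: a nonzero polynomial has no more roots than its degree. The contributions are the following.
\begin{itemize}
\item We prove the main theorem of \cite{M24}, on inner products, for every finite field, every even length, and every joint distribution (Lemma~\ref{lem} and Proposition~\ref{p:inner}). Besides the root bound, we use only the existence of finite field extensions and the weak law of large numbers.
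\item We obtain the other three achievability propositions of \cite{M24} from the same lemma, each by one identity. They cover vector-wise embeddings over odd prime fields and, over fields of odd order, symmetric products with even inner dimension and general square products (Propositions~\ref{p:embed}--\ref{p:square}).
\end{itemize}

{\bf Connections to the state of the art.}
Recovering both sources costs their joint entropy, by the theorem of Slepian and Wolf \cite{SW}. K\"orner and Marton \cite{KM} saw that a modulo-two sum can cost less. If both encoders apply the same linear map, the receiver can add the two messages and decode the sum alone. Their map comes from Elias's linear channel codes \cite{Elias}. Han and Kobayashi \cite{HK} treated larger fields, and Krithivasan and Pradhan \cite{KP} reached nonlinear functions by embedding them in groups.

The proof in \cite[App.~A]{M24} invokes \cite{Elias,KM} for binary sources and asserts the extensions to vectors and to larger fields. As printed, it applies a $k\times n$ matrix with $k<n(H(\bZ)+\epsilon)$ to each of $m+1$ coordinate sequences. This gives messages of $(m+1)k$ symbols, so a further argument is needed to reach the stated rate. The expanded version \cite[Sec.~III-A]{M25} proceeds through the K\"orner--Marton theorem and five lemmas, which lead from Elias's result to $q$-ary symbols and then to vectors.

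The shortest earlier route we know is to apply the standard proof of linear source coding to the whole vector block; see \cite{Csiszar}, \cite[Thm.~1]{Ray}, and \cite[Ch.~7]{PW}. There one draws a random matrix and shows that it maps each nonzero vector to a uniform one. One then defines a typical set, bounds its size, and treats atypicality and collision as two error events. Our proof also counts competing blocks and averages over codes, so it is closer to this route than to \cite{M24,M25}. It replaces the matrix ensemble by one field element, and the typical set and the two error events by a single count. The price is the use of an extension field.

The individual ideas have earlier sources. We take the source maps from \cite{M24} and the addition of messages from \cite{KM}. Identity (\ref{e:winograd}) is Winograd's formula for the inner product \cite{Winograd}. Evaluating a message polynomial is a form of Rabin's fingerprinting \cite{Rabin}, and small families of linear hash functions are known to be able to replace random matrices in coding theorems \cite{Cheraghchi}. Bounding the rank of an outcome by its inverse probability is classical \cite{Wyner}. The truncation in (\ref{e:error}) is that of the random-coding union bound \cite{PPV,CEK}.

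{\bf Notation.}
Throughout, $q$ is a prime power and arithmetic on source symbols is in $\F_q$ unless stated otherwise. Logarithms and entropies are to base $q$, so multiplying a rate by $\log_2 q$ converts it to bits. The binary entropy function is $h$. We write $\bX^n$ for $n$ successive copies of $\bX$ and $[\bX;\bY]$ for vertical stacking. A tuple of matrices is regarded as a vector by listing its entries in a fixed order.

\section{System Model and Main Results}

Let $\bA,\bB\in\F_q^{m\times l}$ have an arbitrary joint distribution, and let $(\bA^n,\bB^n)$ consist of $n$ independent copies of the pair. One encoder sees $\bA^n$ and the other sees $\bB^n$. Each sends one message to a receiver, which wants all $n$ copies of $\bD=\bA\tr\bB$.

A sum rate $R^{\Sigma}$ is \emph{achievable} if the following holds for every $\epsilon>0$ and all large $n$. There are deterministic encoders with message sets $\mathcal M_1,\mathcal M_2$, and a decoder, such that
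\[
\tfrac1n\log\big(|\mathcal M_1||\mathcal M_2|\big)\le R^{\Sigma}+\epsilon,
\qquad
\mathbb P(\hat\bD^n\ne\bD^n)\le\epsilon .
\]

All the coding is contained in the next lemma. It is the vector form of K\"orner--Marton achievability, and we prove it from scratch.

\begin{lem}\label{lem}
{\bf (Coding by evaluation.)}
Let $\bX=g_1(\bA)$ and $\bY=g_2(\bB)$ take values in $\F_q^d$, and put $\bZ=\bX+\bY$. If $\bD=\psi(\bZ)$ with probability one for some function $\psi$, then the sum rate $2H(\bZ)$ is achievable, with each encoder using half of it.
\end{lem}

\begin{proof}
The encoders evaluate their blocks, read as polynomials, at a common point. The complete argument is in Appendix~\ref{a:lem}.
\end{proof}

\subsection{Distributed Computation of Inner Products}

For even $m$, split the sources into halves of $m/2$ rows, $\bA=[\bA_1;\bA_2]$ and $\bB=[\bB_1;\bB_2]$. Set
\begin{equation}\label{e:UVW}
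\begin{gathered}
\bU=\bA_2+\bB_1,\qquad \bV=\bA_1+\bB_2,\\
\bW=\bA_2\tr\bA_1+\bB_1\tr\bB_2 .
\end{gathered}
\end{equation}
The triple $(\bU,\bV,\bW)$ is the sum of
\begin{equation}\label{e:maps}
\bX=(\bA_2,\bA_1,\bA_2\tr\bA_1),\quad
\bY=(\bB_1,\bB_2,\bB_1\tr\bB_2),
\end{equation}
and expanding the product gives
\begin{equation}\label{e:winograd}
\bU\tr\bV-\bW=\bB_1\tr\bA_1+\bA_2\tr\bB_2 .
\end{equation}

\begin{prop}\label{p:inner}
{\bf (Inner products {\cite[Prop.~1]{M24}}.)}
Let $l=1$ and let $m$ be even. Over any $\F_q$, the inner product $\langle\bA,\bB\rangle$ can be computed at the achievable sum rate
\[
R^{\Sigma}=2H(\bU,\bV,\bW).
\]
\end{prop}

\begin{proof}
For $l=1$, the right side of (\ref{e:winograd}) is $\langle\bA,\bB\rangle$. Apply Lemma~\ref{lem} to the maps (\ref{e:maps}).
\end{proof}

For completeness, we also recover the example in \cite{M24} that has unbounded gain over Slepian--Wolf coding.

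\begin{cor}\label{c:gain}
Let $q=2$, $l=1$, $0<p<1$, and let $m$ be even. Suppose that $\bA$ is uniform, and that $\bQ=[\bU;\bV]$ is independent of $\bA$ and has independent ${\rm Bern}(p)$ entries. The rate in Proposition~\ref{p:inner} then satisfies
\[
\frac{H(\bA,\bB)}{R^{\Sigma}}
=\frac{m(1+h(p))}{2mh(p)+2(1-(1-p)^m)} .
\]
For fixed $m$, this ratio tends to infinity as $p\to0$.
\end{cor}

\begin{proof}
See Appendix~\ref{a:gain}.
\end{proof}

The second inner product rate of \cite{M24} involves addition modulo an integer $r$, written $\oplus_r$. No code over $\mathbb Z_r$ is needed to attain it.

\begin{prop}\label{p:embed}
{\bf (Vector-wise embeddings {\cite[Prop.~2]{M24}}.)}
Let $l=1$ and let $q$ be an odd prime. Represent the entries $a_i,b_i$ of $\bA,\bB$ by integers in $\{0,\dots,q-1\}$. Put $r=2(q-1)m$ for even $m$ and $r=2(q-1)m+1$ for odd $m$. With $T=\bA\tr\bA+\bB\tr\bB\in\F_q$, the sum rate
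\[
R^{\Sigma}=2H\big(\{a_i\oplus_r b_i\}_{i=1}^m,\;T\big)
\]
is achievable for computing $\langle\bA,\bB\rangle$.
\end{prop}

\begin{proof}
Put $\bS=\bA+\bB$. Then $\bS\tr\bS-T=2\langle\bA,\bB\rangle$, and $2$ is invertible. Lemma~\ref{lem}, with $\bX=(\bA,\bA\tr\bA)$ and $\bY=(\bB,\bB\tr\bB)$, gives the rate $2H(\bS,T)$. Since $r>2(q-1)$, each $a_i\oplus_r b_i$ is the integer sum of $a_i$ and $b_i$. These sums determine $\bS$, so $2H(\bS,T)\le R^{\Sigma}$.
\end{proof}

\subsection{Distributed Computation of Symmetric Products}

The next two results are stated in \cite{M24} for characteristic $q>2$. We allow any field of odd order, as \cite{M25} does.

\begin{prop}\label{p:sym}
{\bf (Symmetric products {\cite[Prop.~3]{M24}}.)}
Let $q$ be odd, let $m$ be even, and suppose that $\bD=\bD\tr$ with probability one. With the matrices in (\ref{e:UVW}), the sum rate $2H(\bU,\bV,\bW)$ is achievable for computing $\bD$.
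\end{prop}

\begin{proof}
Adding (\ref{e:winograd}) to its transpose gives $\bD+\bD\tr=2\bD$ on the right. Hence $(\bU,\bV,\bW)$ determines $\bD$, and Lemma~\ref{lem} applies to the maps (\ref{e:maps}).
\end{proof}

\subsection{Distributed Computation of Square Products}

Let $\mathbf a_i$ and $\mathbf b_j$ denote the columns of $\bA$ and $\bB$. Let $\tilde\bB_j$ be the $m\times l$ matrix all of whose columns equal $\mathbf b_j$, and set
\[
\bS_j=\bA+\tilde\bB_j,\qquad
\bT_j=\bA\tr\bA+\tilde\bB_j\tr\tilde\bB_j .
\]

\begin{prop}\label{p:square}
{\bf (Square products {\cite[Prop.~5]{M24}}.)}
For odd $q$ and any $m,l\ge1$, the sum rate
\[
R^{\Sigma}=2H\big(\{\bS_j\}_{j=1}^l,\{\bT_j\}_{j=1}^l\big)
\]
is achievable for computing $\bD$.
\end{prop}

\begin{proof}
Each $\bS_j$ and each $\bT_j$ is a function of $\bA$ plus a function of $\bB$. The $i$th diagonal entry of $\bS_j\tr\bS_j-\bT_j$ is
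\[
(\mathbf a_i+\mathbf b_j)\tr(\mathbf a_i+\mathbf b_j)
-\mathbf a_i\tr\mathbf a_i-\mathbf b_j\tr\mathbf b_j=2D_{ij}.
\]
These matrices therefore determine $\bD$, and Lemma~\ref{lem} applies.
\end{proof}

{\bf Discussion.}
The root count never looks at the structure of a source letter. Binary and nonbinary fields, vectors and matrices, and dependent coordinates are thus all handled at once. The dimension $d$ enters the error bound only through a factor $dn$, which has no effect on the rate.

Once the extension field is fixed, both encoders are specified by a single element of it, and they can run by Horner's rule. That element is found by averaging rather than given explicitly, and the decoder is an exhaustive search. We have treated achievability only, and make no claim about optimality or secrecy.

\appendix

\subsection{Proof of Lemma~\ref{lem}}\label{a:lem}

Fix $R>H(\bZ)$, and put $k=\lceil nR\rceil$ and $N=dn$. Identify a block $z\in\F_q^N$ with the polynomial $z(t)=\sum_{i=1}^{N}z_it^{i-1}$. Let $P$ be the distribution of $\bZ^n$. Each point $\alpha\in\F_{q^k}$ defines a code.

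{\bf Encoding:}
The encoders send the values $\bX^n(\alpha)$ and $\bY^n(\alpha)$. Each message takes at most $q^k$ values.

{\bf Decoding:}
The two messages add up to $\bZ^n(\alpha)$. The receiver picks the most probable block having this value at $\alpha$, breaking ties by a fixed order, and applies $\psi$ to each of its $n$ letters. Let $P_e(\alpha)$ be the probability that the block picked is not $\bZ^n$. This bounds the error probability for $\bD^n$.

{\bf Counting roots:}
Fix $z$ with $P(z)>0$. If $z$ is decoded wrongly at $\alpha$, then $\alpha$ is a root of $z'-z$ for some $z'\ne z$ with $P(z')\ge P(z)$. There are at most $1/P(z)$ such blocks $z'$, because probabilities sum to one. Each $z'-z$ is a nonzero polynomial of degree less than $N$. So $z$ is decoded wrongly at no more than $N/P(z)$ of the $q^k$ points. Averaging over $z$ gives
\begin{equation}\label{e:error}
\frac1{q^k}\sum_{\alpha}P_e(\alpha)
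\le\mathbb E\min\Big\{1,\frac{N}{q^kP(\bZ^n)}\Big\}.
\end{equation}

By the weak law of large numbers, $-\frac1n\log P(\bZ^n)$ tends in probability to $H(\bZ)<R$. Since $q^k\ge q^{nR}$ and $N=dn$, the minimum in (\ref{e:error}) tends to $0$ in probability. It is bounded by $1$, so its expectation also tends to $0$.

For each $n$, choose the point $\alpha$ with the smallest $P_e(\alpha)$. The error probability then vanishes, while each encoder uses rate $k/n\to R$. As $R>H(\bZ)$ was arbitrary, the lemma follows. \hfill$\square$

\subsection{Proof of Corollary~\ref{c:gain}}\label{a:gain}

Over $\F_2$ we have $\bB_1=\bU+\bA_2$ and $\bB_2=\bV+\bA_1$. Hence
\[
\bD=\bA_1\tr(\bU+\bA_2)+\bA_2\tr(\bV+\bA_1)=\bA\tr\bQ .
\]
Given $\bQ$, this is $0$ if $\bQ=\mathbf 0$ and is a uniform bit otherwise. By (\ref{e:winograd}), the tuples $(\bU,\bV,\bW)$ and $(\bQ,\bD)$ determine each other, so
\[
H(\bU,\bV,\bW)=mh(p)+1-(1-p)^m .
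\]
Likewise, $H(\bA,\bB)=H(\bA,\bQ)=m+mh(p)$. As $p\to0$, the first entropy tends to $0$ and the second tends to $m$. \hfill$\square$

\end{document}
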